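\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{rem}[defi]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title[Central Limit Theorems for Exceedance Times]{Central Limit Theorems for Dynamic Exceedance Times up to the Length of the Record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Sande's estimator of hitting time statistics, computed from one record of length $T$. Its central limit theorem was known for a fixed threshold, under mixing and uniform integrability assumptions on the hitting times themselves. We let the threshold vary with $T$, and give sharp conditions on the observed process.

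If the strong mixing coefficients satisfy $\sum n^2\alpha(n)<\infty$, the estimated return period of an arbitrary rare set is asymptotically normal exactly when the true return period $\EE$ is $o(T)$. The relative variance is then always $2\EE/T$.

For Gaussian copula processes with spectral density bounded below we need no strong mixing, and long memory adds an explicit second term to the variance. When the autocorrelation decreases to zero, normality holds at all high levels with $\EE=o(T)$ if and only if Berman's condition holds.
\end{abstract}

\maketitle

\section{Introduction}

The mean time until an environmental process first enters a dangerous region, its return period, is a basic input to reliability calculations. Sande \cite{Sande} proposed to estimate it by averaging the waiting times from all starting points in a record, restarting the record when it runs out. Seasons and trends are absorbed into a time-dependent threshold. The main theoretical results of that article are a law of large numbers and a central limit theorem \cite[Theorems A.6 and A.8]{Sande}.

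This central limit theorem has three limitations. First, the threshold is fixed, although the simulations in \cite[Section 4]{Sande} suggest that the estimator works until the return period approaches the length of the record. Second, its uniform integrability hypothesis is equivalent to normality of the uncensored average, and is not derived from properties of the observed process. Third, it requires strong mixing, which fails for Gaussian copula processes with long memory.

We address all three. Theorem \ref{thm:ergodic} is an elementary sharpening which contains both theorems of \cite{Sande}. The main results are Theorems \ref{thm:mixing}, \ref{thm:gauss} and \ref{thm:levels}, which allow dynamic thresholds depending on the record length $T$. For example, consider a Gaussian parent process $Z$ and a high constant level $b$. Under the conditions of Theorem \ref{thm:levels}, the estimate is asymptotically normal if and only if the return period $\EE$ is $o(T)$, and its relative variance is
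\[
\frac{2\EE}{T}+b^2\Var\Big(\frac1T\sum_{t=0}^{T-1}Z_t\Big).
\]
We also show that the required decay rates of dependence cannot be weakened.

For a constant threshold the estimator is essentially a sum of squared inter-exceedance times. Such sums occur in the intervals estimator of the extremal index \cite{FS}, whose limit law was studied by Robert \cite{Robert}; see \cite{BB} for related block estimators. Our Theorem \ref{thm:mixing} needs no extremal index and no restriction on clustering. It builds on the exponential law for a single rare hitting time, due to Abadi and Saussol \cite{AS}. The link between mixing rates and recurrence moments of Markov chains goes back to Bolthausen \cite{Bolt}, and sharp mixing conditions for ordinary partial sums are given in \cite{DMR}.

Limit theory for a fixed function of a Gaussian process is classical \cite{BM,DM}, and was extended to certain non-local functionals at a fixed level in \cite{MM}. Growing thresholds under long memory were treated for sums of functions of single observations in \cite{KS,SOS}. In particular, Kulik and Soulier \cite{KS} found a competition between an independent and a long memory regime, like the one displayed above. Our summands are discontinuous and depend on a number of observations which may be almost as large as $T$. We handle them by combining the forest formula of \cite{BK,AR} with a weighted form of a derivative estimate from \cite{AHT,FK}. Deducing normality from tree bounds on cumulants is a standard method, see e.g.\ \cite{Feray}.

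Section \ref{sec:standard} collects the known results that we use. Our limit theorems are stated in Section \ref{sec:main}, and their sharpness in Section \ref{sec:sharp}. Section \ref{sec:wind} applies them to the autocorrelation family fitted in \cite{Sande}. The proofs are in Appendix \ref{sec:proofs}.

\section{Standard Results for Dependent Processes}\label{sec:standard}

Processes are indexed by $\Z$, take values in $\R^N$, and are strictly stationary. We write $\N=\{0,1,\dots\}$, and $\Phi,\varphi$ for the standard normal distribution function and density. Sums over $t<T$ start at $0$. Positive constants $c,C$ may change from line to line.

\begin{defi}
For a bounded sequence $v_T\ge0$, we call $X_T$ \emph{asymptotically $\mathcal N(0,v_T)$} if $\E[e^{i\theta X_T}]-e^{-\theta^2v_T/2}\to0$ for every $\theta\in\R$.
\end{defi}

\begin{defi}
The \emph{strong mixing coefficient} $\alpha(n)$ of $V$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma(V_t:t\le0)$ and $B\in\sigma(V_t:t\ge n)$.
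\end{defi}

Bounded complex variables $X,X'$, measurable for these two $\sigma$-algebras, satisfy \cite{IL}
\begin{equation}\label{eq:cov}
|\Cov(X,X')|\le16\,\alpha(n)\|X\|_\infty\|X'\|_\infty .
\end{equation}

\begin{thm}[Denker \cite{Denker}, see also \cite{Bradley}]\label{thm:denker}
Let $R_T$ be the partial sums of a centred, square integrable, strongly mixing process, with $\Var R_T\to\infty$. Then $R_T/\sqrt{\Var R_T}\Rightarrow\mathcal N(0,1)$ if and only if $R_T^2/\Var R_T$ is uniformly integrable.
\end{thm}

Let $X$ be a centred Gaussian vector with positive definite covariance $(c_{xy})$, and let $H$ be smooth with bounded derivatives. Then $\E[H(X)]$ is a smooth function of the covariance, and
\begin{equation}\label{eq:heat}
\frac{\partial}{\partial c_{xy}}\E[H(X)]=\E[\partial_x\partial_yH(X)],\qquad x\ne y,
\end{equation}
where $c_{xy}=c_{yx}$ counts as one variable. We also use the Cameron--Martin formula: if $\Sigma$ is linear in $X$, the density $\exp(\theta\Sigma-\theta^2\Var(\Sigma)/2)$ turns the law of $X$ into that of $X+\theta\Cov(X,\Sigma)$.

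\begin{thm}[Berman \cite{Berman}]\label{thm:berman}
Let $Z$ be a real standardised Gaussian process whose autocorrelation satisfies $\rho(t)\log t\to0$. For every $K$,
\[
\PP(Z_u\le c_u,\ 0\le u<n)-\prod_{u<n}\Phi(c_u)\to0\qquad\text{as }b\to\infty,
\]
uniformly in $n\le K/(1-\Phi(b))$ and $c_u\in[b,\infty]$.
\end{thm}

This form follows from \cite[Theorem 4.2.1 and Lemma 4.3.2]{LLR}.

\begin{thm}[The forest formula {\cite[Theorem III.1]{AR}}]\label{thm:forest}
Let $\mathcal K$ be a smooth function of variables $w_e$, indexed by the unordered pairs $e$ in $\{1,\dots,r\}$. Then
\[
\mathcal K(1,\dots,1)=\sum_{F}\int_{[0,1]^F}\Big(\prod_{e\in F}\frac{\partial}{\partial w_e}\Big)\mathcal K\big(w^F(h)\big)\,dh .
\]
The sum is over all forests on $\{1,\dots,r\}$. The entry $w^F_{ij}(h)$ is the least $h_e$ on the path in $F$ from $i$ to $j$, and is $0$ if there is no such path.
\end{thm}

With ones on the diagonal, $w^F(h)$ is a correlation matrix. Indeed, it is the average over $x\in[0,1]$ of the matrices of the equivalence relations ``joined by edges with $h_e>x$''.

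Finally, the joint cumulant is
\begin{equation}\label{eq:cum}
\cum(X_1,\dots,X_k)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{E\in\mathcal P}\E\Big[\prod_{i\in E}X_i\Big],
\end{equation}
summed over partitions of $\{1,\dots,k\}$. It is multilinear, and vanishes if the variables split into two independent groups. We write $\cum_k(X)$ when all $k$ arguments equal $X$.

\section{Limit Theorems for Empirical Exceedance Times}\label{sec:main}

We first recall the estimator of \cite{Sande}.

\begin{defi}
A \emph{threshold function} is a sequence $\beta=(\beta_s)_{s\in\N}$ of Borel subsets of $\R^N$, and $(S^u\beta)_s=\beta_{u+s}$. The \emph{hitting time} from $t$ is $\tau_\beta(t)=\inf\{s\ge0:V_{t+s}\in\beta_s\}$. For $0\le t<T$ put
\[
\widehat\tau_\beta(T;t)=
\begin{cases}
\tau_\beta(t)&\tau_\beta(t)<T-t,\\
T-t+\Lambda(T;t)&\tau_\beta(t)\ge T-t,
\end{cases}
\]
where $\Lambda(T;t)\in\N\cup\{\infty\}$ is computed from $V_0,\dots,V_{T-1}$. In the second case $t$ is called \emph{censored}.
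\end{defi}

We drop the subscript $\beta$ when it is clear. For $f:\N\to\R$ let
\[
\M_T=\sum_{t<T}f(\tau(t)),\qquad\widehat\M_T=\sum_{t<T}f(\widehat\tau(T;t)),\qquad\sigma_T^2=\Var\M_T .
\]
The return period is $\EE=\E[\tau(0)]$, and its estimate is $\widehat\EE=T^{-1}\sum_{t<T}\widehat\tau(T;t)$.

\subsection{Ergodic Case}

\begin{thm}\label{thm:ergodic}
Fix $\beta$, and let $t\mapsto\tau(t)$ be finite and ergodic. Assume that $\limsup_T\max_{t<T}\Lambda(T;t)<\infty$ almost surely.
\begin{enumerate}
\item[(i)] Let $|f(s)|\le C(1+s)^p$ with $p\ge0$. If $\E[\tau(0)^p]<\infty$, then $\widehat\M_T/T\to\E[f(\tau(0))]$ almost surely. If $\E[\tau(0)^{2p}]<\infty$, then for every $i\in\N$, almost surely,
\[
\frac1T\sum_{t=i}^{T-1}f(\widehat\tau(T;t-i))f(\widehat\tau(T;t))\to\E[f(\tau(0))f(\tau(i))].
\]
If $\E[\tau(0)^p]=\infty$ and $f(s)=s^p$, then $\widehat\M_T/T\to\infty$ almost surely.
\item[(ii)] Suppose that $\EE<\infty$, or that all $\beta_s$ contain a set $\widetilde\beta$ whose hitting time is almost surely finite. Then $\widehat\M_T-\M_T$ is bounded in probability as $T\to\infty$, for every $f$.
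\end{enumerate}
\end{thm}

\begin{rem}
Theorem A.6 of \cite{Sande} requires a common subset $\widetilde\beta$, and moments of $\tau_{\widetilde\beta}\ge\tau_\beta$ of orders $p+1$ and $2p+1$. Part (i) has the optimal orders. Part (ii) and Theorem \ref{thm:denker} give Theorem A.8 of \cite{Sande}, with its growth and moment conditions reduced to $\E[f(\tau(0))^2]<\infty$ and $\tau_{\widetilde\beta}<\infty$.
\end{rem}

\subsection{Strongly Mixing Case}

From now on $\beta$ and $f$ may depend on $T$, and we suppress this in the notation. The size of a threshold is measured as follows.

\begin{defi}
Let $q(n)=\sup_{u\in\N}\PP(\tau_{S^u\beta}(0)\ge n)$. An integer $\ell\ge1$ is a \emph{time scale} for $\beta$ if $q(\ell)\le1/2$.
\end{defi}

For a constant threshold, the least time scale is one more than the least median of $\tau(0)$. A time scale exists whenever $V$ is ergodic and the $\beta_s$ share a subset of positive probability. In the rest of the article we use
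\begin{equation}\label{eq:loop}
\Lambda(T;t)=\min\{\tau_{S^{T-t}\beta}(0),T\}.
\end{equation}

\begin{rem}
The looping rule of \cite{Sande} returns $\infty$ where \eqref{eq:loop} returns $T$. The two estimators differ with probability at most $\min(T,P)q(T)$, where $P\le\infty$ is the period of $\beta$. By Lemmas \ref{lem:mixtail} and \ref{lem:gausstail}, the limit theorems below therefore hold for both rules if $\beta$ is fixed, constant in $s$, or of bounded period.
\end{rem}

\begin{thm}\label{thm:mixing}
Fix $p>0$, and let $V$ satisfy $\sum_nn^{2p}\alpha(n)<\infty$.
\begin{enumerate}
\item[(i)] Let $\beta$ have a time scale $\ell=o(T)$, and let $|f(s)|\le(1+s/\ell)^p$. Then $\sigma_T^2\le CT\ell$, and
\[
\frac{\widehat\M_T-\E[\M_T]}{\sqrt{T\ell}}\quad\text{is asymptotically}\quad\mathcal N\Big(0,\frac{\sigma_T^2}{T\ell}\Big).
\]
\item[(ii)] Let $p=1$, $f(s)=s$ and $\beta_s=B_T$ for all $s$, where $B_T$ are any Borel sets with $0<\PP(V_0\in B_T)\to0$. If $\EE=o(T)$, then $\sigma_T^2\sim2T\EE^3$ and
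\[
\sqrt{\frac{T}{2\EE}}\Big(\frac{\widehat\EE}{\EE}-1\Big)\Rightarrow\mathcal N(0,1).
\]
If $\EE$ is not $o(T)$, no centring and scaling of $\widehat\EE$ has a continuous limit law.
\end{enumerate}
\end{thm}

In (i), dividing by $\sigma_T$ gives a standard normal limit whenever $\sigma_T^2\ge cT\ell$. In (ii), with $\EE=o(T)$, the interval
\[
\widehat\EE\,\Big(1\pm z\sqrt{2\widehat\EE/T}\Big)
\]
has asymptotic coverage $2\Phi(z)-1$. No covariance has to be estimated.

\subsection{Gaussian Copula Case}

Suppose the observations are a known, possibly time-dependent, injective transformation of a Gaussian process $Z$. As in \cite[Proposition 3.4]{Sande}, we transform the data and thresholds back and take $V=Z$.

\begin{defi}
Let $Z$ be a Gaussian process in $\R^N$ with standardised coordinates. For real $x\ge0$, put $\rho^*(x)=\sup_{|t|\ge x}\max_{i,j}|\Cov(Z_{0,i},Z_{t,j})|$. We call $Z$ \emph{admissible} if $\rho^*(x)\to0$ and there is $\varsigma>0$ with
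\[
\Var\Big(\sum_ta_t\cdot Z_t\Big)\ge2\varsigma^2\sum_t|a_t|^2
\]
for all finitely supported $(a_t)$. \emph{Berman's condition} is $\rho^*(x)\log x\to0$.
\end{defi}

The variance bound holds when the spectral density is bounded below. No upper bound is imposed, so long memory is allowed.

\begin{thm}\label{thm:gauss}
Let $Z$ be admissible and fix $p,A_0>0$. Let $\beta$ have a time scale $\ell$ with $\rho^*(\ell)\log\ell\le A_0$, and let
\[
|f(0)|+\sum_{s<n}|f(s+1)-f(s)|\le(1+n/\ell)^p,\qquad n\in\N.
\]
Put $D_T=\ell+\log(e\ell)\sum_{t<T}\rho^*(t)$. Then
\begin{equation}\label{eq:cumbound}
|\cum_k(\M_T)|\le C_k\,TD_T^{k-1},\qquad k\ge2,
\end{equation}
where $C_k$ depends only on $k,p,A_0$ and the law of $Z$. If $D_T=o(T)$, then
\[
\frac{\widehat\M_T-\E[\M_T]}{\sqrt{TD_T}}\quad\text{is asymptotically}\quad\mathcal N\Big(0,\frac{\sigma_T^2}{TD_T}\Big).
\]
\end{thm}

For fixed $\ell$ we always have $D_T=o(T)$. Under Berman's condition, splitting the sum at $\sqrt n$ gives
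\begin{equation}\label{eq:cesaro}
\log n\sum_{t<n}\rho^*(t)=o(n),
\end{equation}
and the theorem then covers every threshold function with $\ell=o(T)$.

For exceedance times we can show that the limit is non-degenerate. Let $N=1$, $\rho(t)=\Cov(Z_0,Z_t)$ and $G_T=\Var(\sum_{t<T}Z_t)$. We assume
\begin{equation}\label{eq:nocancel}
T\sum_{t<T}\rho^*(t)\le CG_T .
\end{equation}
For admissible $Z$ this holds if $\rho$ is non-increasing on $\N$, or if $\rho^*$ is summable.

\begin{thm}\label{thm:levels}
Let $Z$ be real and admissible, and assume \eqref{eq:nocancel}. Let $f(s)=s$ and $\beta_s=(b_s,\infty)$ with $b_s\in\R$, and consider the statement
\begin{equation}\label{eq:clt}
T(\widehat\EE-\EE)/\sigma_T\Rightarrow\mathcal N(0,1).
\end{equation}
\begin{enumerate}
\item[(i)] If $\beta$ is fixed and has a time scale, then $\sigma_T^2\asymp G_T$ and \eqref{eq:clt} holds.
\item[(ii)] Assume Berman's condition. Let $b=\inf_sb_s\to\infty$ as $T\to\infty$, and put $\pi=1-\Phi(b)$ and $\pi_s=1-\Phi(b_s)$. Suppose that for some fixed $A$,
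\begin{equation}\label{eq:balance}
\sum_{s<\lceil A/\pi\rceil}\pi_{u+s}\ge1\qquad\text{for all }u\in\N.
\end{equation}
Then \eqref{eq:clt} holds if and only if $\EE=o(T)$. In that case
\begin{equation}\label{eq:twoterm}
\sigma_T^2\sim(\sigma_T^\circ)^2+\gamma^2G_T,\qquad
\gamma=\sum_{n\ge0}\Big(\prod_{j\le n}\Phi(b_j)\Big)\sum_{s\le n}\frac{\varphi(b_s)}{\Phi(b_s)},
\end{equation}
where $\sigma_T^\circ$ is the value of $\sigma_T$ for independent standard normal observations. For constant levels $b_s=b$ this becomes
\begin{equation}\label{eq:relative}
\frac{\sigma_T^2}{T^2\EE^2}\sim\frac{2\EE}{T}+\frac{b^2G_T}{T^2}.
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{eq:balance} says that the average exceedance probability is comparable to the largest one. It holds for constant levels, for arbitrary seasonal levels with a fixed period, and for arbitrary levels in $[b,b+C/b]$.

\section{Analysis of the Dependence Conditions}\label{sec:sharp}

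\subsection{Strongly Mixing Case}

The rate in Theorem \ref{thm:mixing}(i) cannot be replaced by any slower one, even for a fixed constant threshold.

\begin{prop}\label{prop:sharp}
Let $p>0$, and let $1\ge a(1)\ge a(2)\ge\cdots$ tend to $0$ with $\sum_nn^{2p}a(n)=\infty$. There is a $\{0,1\}$-valued process with $\alpha(n)\le a(n)$ and $\PP(V_0=1)\ge1/2$ such that, for $\beta_s=\{1\}$ and $f(s)=s^p$, the sequence $(\widehat\M_T-T\mu)/\sqrt T$ is not bounded in probability for any $\mu\in\R$.
\end{prop}

\subsection{Gaussian Copula Case}

Berman's condition is known to be critical for Gaussian maxima \cite{MY}. It is also the exact condition for the present estimator.

\begin{thm}\label{thm:iff}
Let $Z$ be real and admissible, with $\rho$ non-increasing on $\N$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rho(t)\log t\to0$.
\item[(b)] The limit \eqref{eq:clt} holds for every sequence of constant levels $b\to\infty$ with $\EE=o(T)$.
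\item[(c)] $\widehat\EE/\EE\to1$ in probability for every such sequence.
\end{enumerate}
\end{thm}

\section{Consequences for Wind Speed Models}\label{sec:wind}

The wind data in \cite[Section 5]{Sande} are described using the family
\[
\rho(t)=\big(1+\kappa|t/\zeta|^\eta\big)^{-1/(\eta\kappa)},\qquad\kappa,\zeta>0,\quad0<\eta\le2 .
\]
The fit is $\kappa=1.38$ for the raw series, and $\kappa=0.83$ for the deseasonalised parent process. Let $Z$ have an autocorrelation from this family. Then $\rho$ is a gamma mixture of the functions $e^{-x|t|^\eta}$, which are Fourier transforms of positive continuous densities. Hence the spectral density of $Z$ is bounded below, and Theorem \ref{thm:levels} applies for all parameter values.

If $\kappa<1$, then $G_T\asymp T$ and the first term of \eqref{eq:relative} dominates at all high levels. If $\kappa>1$, then $G_T\asymp T^{2-1/\kappa}$. The error at a fixed level is now of order $T^{-1/(2\kappa)}$, and the two terms of \eqref{eq:relative} balance when $\EE\asymp T^{1-1/\kappa}\log T$.

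The case $\kappa>1$ lies outside \cite[Theorem A.8]{Sande} even at a fixed level. For a strongly mixing process, diverging norming constants which give a non-degenerate normal limit equal $\sqrt T$ times a slowly varying function \cite[Theorem 18.1.1]{IL}. So the exceedance times of this model are not strongly mixing.

\appendix
\section{Technical Lemmas and Proofs}\label{sec:proofs}

\subsection{Censoring}

\begin{proof}[Proof of Theorem \ref{thm:ergodic}]
(i) We use the truncation behind Maker's ergodic theorem \cite{Maker}. Put $g_t=(1+\tau(t))^p$. For large $T$, every censored $t$ has $\widehat\tau(T;t)\le\tau(t)+C'$, with a finite random $C'$. Hence
\[
|f(\widehat\tau(T;t))-f(\tau(t))|\le C''g_t\1(\tau(t)\ge T-t)
\]
with a finite random $C''$. For every $K$, the ergodic theorem gives
\begin{align*}
\frac1T\sum_{t<T}g_t\1(\tau(t)\ge T-t)
&\le\frac1T\sum_{t<T}g_t\1(\tau(t)\ge K)+\frac1T\sum_{T-K<t<T}g_t\\
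&\to\E[g_0\1(\tau(0)\ge K)].
\end{align*}
Letting $K\to\infty$ shows that the average censoring error vanishes, which proves the first claim. If $\E[g_0^2]<\infty$, the same holds for the squared errors, and Cauchy--Schwarz gives the second claim. The third follows from $\widehat\tau(T;t)\ge\min(\tau(t),K)$ for $t\le T-K$.

(ii) The law of $K_T=\sup\{k\ge0:\tau(T-k)\ge k\}$ does not depend on $T$. If $\EE<\infty$, then $K_T<\infty$ by Borel--Cantelli. Under the other hypothesis, stationarity shows that $V$ almost surely visits $\widetilde\beta$ at some $u\in\Z$ with $u<T$, and then $K_T<T-u$. Choosing first $K$ and then $K'$ large, the event
\[
K_T\le K,\qquad\max_{1\le k\le K}\tau(T-k)\le K',\qquad\max_{t<T}\Lambda(T;t)\le K'
\]
has probability arbitrarily close to one for all large $T$. On it, $|\widehat\M_T-\M_T|\le2K\max_{s\le K+K'}|f(s)|$.
\end{proof}

For varying thresholds we need a quantitative bound.

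\begin{lemm}\label{lem:censor}
If $|f(s)|\le(1+s/\ell)^p$ and $\Lambda$ is given by \eqref{eq:loop}, then
\[
\E|\widehat\M_T-\M_T|\le C_p\,\ell\sum_{n\ge0}(1+n)^pq(n\ell).
\]
\end{lemm}

\begin{proof}
For $1\le k\le T$ write $\tau=\tau(T-k)$, $\widehat\tau=\widehat\tau(T;T-k)$ and $\tau'=\tau_{S^k\beta}(0)$. If $T-k$ is censored, then $\tau\ge k$ and $\widehat\tau\le k+\tau'$. The last quantity is at most $2\tau$ if $\tau'<k$, and at most $2\tau'$ otherwise. Thus
\[
|f(\widehat\tau)-f(\tau)|\le C(1+\tau/\ell)^p\1(\tau\ge k)+C(1+\tau'/\ell)^p\1(\tau'\ge k).
\]
For $j\ell\le k<(j+1)\ell$, summation by parts bounds the expectation by $C(1+j)^pq(j\ell)+C\sum_{n>j}n^{p-1}q(n\ell)$. Now sum over $k$.
\end{proof}

\subsection{Strongly Mixing Processes}

\begin{lemm}\label{lem:mixtail}
Let $\sum_nn^{2p}\alpha(n)<\infty$. There is a non-increasing $Q$ with $\sum_nn^{2p}Q(n)<\infty$ such that $q(n\ell)\le Q(n)$ for every threshold function with time scale $\ell$.
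\end{lemm}

\begin{proof}
Let $a\ge\ell$, and consider $r$ windows of length $a$ separated by gaps of length $g\ge1$. If $P_j$ is the probability of no hit in the first $j$ windows, then $P_{j+1}\le q(a)P_j+\alpha(g)$. Since $q(a)\le1/2$,
\[
q(r(a+g))\le q(a)^r+2\alpha(g).
\]
By monotonicity, $\alpha(n)\le Cn^{-2p-1}$. Taking $(r,a,g)=(n,\ell,n\ell)$ gives $q(n(n+1)\ell)\le Cn^{-2p-1}$, and hence $q(n\ell)\le Cn^{-p-1/2}$. Taking $(r,a,g)=(3,n\ell,n\ell)$ then gives $q(6n\ell)\le Cn^{-3p-3/2}+2\alpha(n)$, which suffices.
\end{proof}

The next lemma is Ibragimov's theorem for bounded variables \cite{IL}. We include the usual blocking proof because we need it for arrays.

\begin{lemm}\label{lem:blocks}
For each $\nu$ let $(X_j)$ be a centred stationary sequence with $|X_j|\le C$ and mixing coefficients at most $a(n)$. Here $C$ and the non-increasing summable sequence $a$ do not depend on $\nu$. Put $R_m=\sum_{j<m}X_j$. Then $R_\nu/\sqrt\nu$ is asymptotically $\mathcal N(0,\Var(R_\nu)/\nu)$.
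\end{lemm}

\begin{proof}
By \eqref{eq:cov}, a sum of any $m$ distinct terms has variance at most $Cm$. Also $\Var(R_m)/m-\sum_{j\in\Z}\Cov(X_0,X_j)\to0$ as $m\to\infty$, uniformly in $\nu$. Splitting ordered quadruples of indices at their largest gap gives
\[
\E[R_m^4]\le Cm^2+Cm\sum_{n=1}^mn^2a(n)=o(m^3),
\]
because $na(n)\to0$. Take $m=\lfloor\sqrt\nu\rfloor$, and $g=o(m)$ with $ma(g)\to0$. Divide the sum into $k\sim\sqrt\nu$ blocks of length $m$, separated by gaps of length $g$. The omitted terms have variance $o(\nu)$. Replacing the blocks by independent copies changes the characteristic function by at most $16ka(g)\to0$. Lyapunov's theorem applies to the copies, since $k\E[R_m^4]/\nu^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
(i) By Lemmas \ref{lem:censor} and \ref{lem:mixtail}, $\E|\widehat\M_T-\M_T|\le C\ell=o(\sqrt{T\ell})$, so it suffices to treat $\M_T$. Write $f(\tau(t))=\sum_{k\ge0}g_k(t)$, where
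\[
g_k(t)=f(\tau(t))\,\1\big((2^k-1)\ell\le\tau(t)<(2^{k+1}-1)\ell\big).
\]
The variable $g_k(t)$ is bounded by $2^{(k+1)p}$, is non-zero with probability at most $Q(2^k-1)$, and depends only on $V$ in $[t,t+2^{k+1}\ell)$. So for $j\le k$,
\begin{equation}\label{eq:dyadic}
|\Cov(g_j(0),g_k(t))|\le C2^{(j+k)p}
\begin{cases}
Q(2^k-1)&\text{for all }t,\\
\alpha(\lfloor|t|/2\rfloor)&\text{for }|t|\ge2^{k+2}\ell.
\end{cases}
\end{equation}
Summing over $t$ and over $j\le k$ yields
\begin{multline}\label{eq:dyadicsum}
\sum_{\max(j,k)\ge K}\ \sum_{t\in\Z}|\Cov(g_j(0),g_k(t))|\\
\le C\ell\sum_{k\ge K}2^{2kp}\Big(2^kQ(2^k-1)+\sum_{n\ge2^k}\alpha(n)\Big)=:\ell\varepsilon_K .
\end{multline}
The series converges because $p>0$ and $\sum n^{2p}(Q(n)+\alpha(n))<\infty$. Hence $\varepsilon_K\to0$ and $\sigma_T^2\le\varepsilon_0T\ell$. The part of $\M_T$ with $k\ge K$ has variance at most $\varepsilon_KT\ell$.

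For fixed $K$, the variables
\[
X_j=\frac1\ell\sum_{j\ell\le t<(j+1)\ell}\ \sum_{k<K}\big(g_k(t)-\E[g_k(t)]\big)
\]
are stationary and uniformly bounded. Their mixing coefficient at lag $n>2^K+1$ is at most $\alpha(n-2^K-1)$. Apply Lemma \ref{lem:blocks} with $\nu=\lfloor T/\ell\rfloor$, noting that the last incomplete block is negligible. Then let $K\to\infty$.

(ii) We first recover the exponential law of \cite{AS}. Let $\pi=\PP(V_0\in B_T)$ and let $\ell$ be the least time scale. Then $\ell\ge1/(2\pi)\to\infty$ and $1/2-\pi\le q(\ell)\le1/2$. Deleting $g$ points from an interval changes the event of no visit to $B_T$ on a set of probability at most $g\pi$. So the events of no visit in two disjoint intervals have covariance at most $\inf_g(\alpha(g)+2g\pi)\to0$ in absolute value.

In particular $q(n+n')-q(n)q(n')\to0$ uniformly. It follows that $q(\lfloor x\ell\rfloor)\to2^{-x}$ for rational $x>0$, and by monotonicity for all $x>0$. Lemma \ref{lem:mixtail} bounds $\E[(\tau(0)/\ell)^3]$, so $\EE\sim\ell/\log2$ and $\tau(0)/\EE$ is asymptotically standard exponential.

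Let $t/\EE\to z\ge0$. The event $\{\tau(0)\ge x\EE,\ \tau(t)\ge y\EE\}$ says that there is no visit in a union of two intervals. Therefore $(\tau(0),\tau(t))/\EE$ converges in law to the waiting times $(W_0,W_z)$ from $0$ and $z$ in a unit Poisson process. Since $W_0=\min(W_0,z)+\1(W_0>z)W_z$, their covariance is $e^{-z}$. By uniform integrability,
\[
\Cov(\tau(0),\tau(t))/\EE^2\to e^{-z}.
\]
Apply \eqref{eq:dyadic} and \eqref{eq:dyadicsum} to $f(s)=s/\ell$. They show that $\ell^{-3}\sum_{|t|>R\ell}|\Cov(\tau(0),\tau(t))|\to0$ as $R\to\infty$, uniformly in $T$. If $\EE=o(T)$, bounded convergence on $|t|\le R\ell$ gives
\[
\sigma_T^2\sim T\EE^3\int_\R e^{-|z|}dz=2T\EE^3,
\]
and (i) gives the normal limit.

Otherwise $T\le C\EE$ along a subsequence, on which the record contains no visit with probability at least $e^{-C}+o(1)$. On this event $\widehat\EE$ takes one deterministic value. Such an atom excludes a continuous limit law.
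\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $(L_u)_{u\in\Z}$ be independent, with
\[
\PP(L_u=n)=\frac{a(n)-a(n+1)}{2n},\qquad n\ge1,
\]
and the remaining mass at $0$. Then $\E[L_0]\le1/2$ and $\E[(L_0-n)^+]\le a(n)$. Since $n^{2p+1}\ge\sum_{j\le n}j^{2p}$, we also have $\E[L_0^{2p+2}]\ge\frac12\sum_jj^{2p}a(j)=\infty$.

Put $V_t=0$ if $t\in\bigcup_u[u,u+L_u)$, and $V_t=1$ otherwise. Then $\PP(V_0=0)\le\E[L_0]$. The past $(V_t)_{t\le0}$ is determined by $(L_u)_{u\le0}$. The future $(V_t)_{t\ge n}$ agrees with a function of $(L_u)_{u\ge1}$, unless $u+L_u>n$ for some $u\le0$. Hence $\alpha(n)\le\E[(L_0-n)^+]\le a(n)$.

The process starts afresh after each visit to $1$. Under $\PP^*=\PP(\,\cdot\mid V_{-1}=1)$, the gaps $\Delta_i$ between visits are thus independent and identically distributed, with mean at most $2$ by Kac's formula. As $\Delta_1>L_0$, the cycle sums $\eta_i=\sum_{j<\Delta_i}(j^p-\mu)$ have infinite second moment.

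The rest is a standard argument for regenerative processes, compare \cite{GW}. Put $R_n=\M_n-n\mu$, and suppose the sequence in the proposition is bounded in probability. By Theorem \ref{thm:ergodic}(ii), for each $\varepsilon\in(0,1/2)$ there is $x$ with $\PP^*(|R_n|>x\sqrt n)\le\varepsilon$ for all $n$. Let $\theta_k=\Delta_1+\dots+\Delta_k$. Restarting at the first $\theta_k\le T$ with $|R_{\theta_k}|>2x\sqrt T$ gives
\[
(1-\varepsilon)\,\PP^*\Big(\max_{\theta_k\le T}|R_{\theta_k}|>2x\sqrt T\Big)\le\PP^*(|R_T|>x\sqrt T)\le\varepsilon .
\]
Since $\PP^*(\theta_k\le3k)\to1$, the sums $k^{-1/2}\sum_{i\le k}\eta_i$ are tight. If $\chi$ is the characteristic function of $\eta_1$, it follows that $k(1-|\chi(y/\sqrt k)|^2)$ is bounded for some $y>0$. Fatou's lemma gives $\E^*[(\eta_1-\eta_2)^2]<\infty$, a contradiction.
\end{proof}

\subsection{Cumulants for Gaussian Processes}

By admissibility we may write $Z=Y+\varsigma W$. Here $W$ is standard Gaussian white noise, and $Y$ is an independent Gaussian process with covariance at least $\varsigma^2I$. At distinct times, $Y$ and $Z$ have the same covariances.

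Given disjoint finite sets $U_1,\dots,U_r\subset\Z$ and an $r\times r$ correlation matrix $w$, let $Y^w$ be the centred Gaussian vector obtained by multiplying the covariances between $U_i$ and $U_j$ by $w_{ij}$. By Schur's product theorem, its covariance is still at least $\varsigma^2I$. Its law on each single $U_i$ does not depend on $w$.

We write $\|\nabla^rH\|$ for the sum of the absolute values of the partial derivatives of $H$, over all ordered $r$-tuples of coordinates. For intervals $B_u^c$, and without the factor $H^{1/4}$, the first bound below is due to \cite{AHT}; see \cite[Lemma 2.2]{FK}.

\begin{lemm}\label{lem:smooth}
Let $U\subset\Z$ have at most $n$ elements, let $B_u\subseteq\R^N$ be Borel sets, and put $\lambda=\sqrt{\log(en)}$. The function $H(y)=\prod_{u\in U}\PP(y_u+\varsigma W_u\notin B_u)$ satisfies
\[
\|\nabla^rH\|\le C_r\lambda^rH^{1/4}\quad(r\ge0),\qquad
\|\nabla H\|\le C\lambda\,(1-H+|U|/n).
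\]
The constants depend only on $r$, $N$ and $\varsigma$.
\end{lemm}

\begin{proof}
Call the factors $h_u$, and put $p_u=1-h_u$. A partial derivative $\partial^jh_u$ of order $j\ge1$ equals $\varsigma^{-j}\E[\mathrm{He}(W_u)\1(y_u+\varsigma W_u\notin B_u)]$, where $\mathrm{He}$ is a multivariate Hermite polynomial of degree $j$. It has mean zero, so we may pass to the complementary event. Its $L^a$ norm is at most $C_ja^{j/2}$ for $a\ge2$. H\"older's inequality with $a=2\lambda^2$ gives
\[
|\partial^jh_u|\le C_j\lambda^j\min(h_u,p_u)^{1-1/a}\le C_j\lambda^j(p_u+1/n)\sqrt{h_u}.
\]
For the last step, use $h_u^{1-1/a}\le2p_u\sqrt{h_u}$ if $h_u<1/2$. Otherwise use $p_u^{1-1/a}\le n^{1/a}(p_u+1/n)$ and $n^{1/a}\le\sqrt e$.

Let $P=\sum_up_u\le\log(1/H)$. The product rule and $h_u\le\sqrt{h_u}$ give, for $r\ge1$,
\[
\|\nabla^rH\|\le C_r\lambda^r\sqrt H\sum_{j=1}^r(P+|U|/n)^j .
\]
Both claims follow, since $H^{1/4}(1+\log(1/H))^r$ is bounded and $\sqrt H\log(1/H)\le1-H$.
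\end{proof}

At a fixed constant level, the decay in the next lemma goes back to \cite{NR}. We need it uniformly in the threshold.

\begin{lemm}\label{lem:gausstail}
Let $Z$ be admissible, and let $\ell$ be a time scale with $\rho^*(\ell)\log\ell\le A_0$. Then $q(n\ell)\le C_K(1+n)^{-K}$ for every $K>0$, where $C_K$ depends only on $K$, $A_0$ and the law of $Z$.
\end{lemm}

\begin{proof}
Fix a shift of $\beta$ and $r\ge1$. The windows $U_j=[2jr\ell,2jr\ell+\ell)$, $0\le j<r$, lie in $[0,2r^2\ell)$ and are at least $r\ell$ apart. Let $H_j(Y)$ be the conditional probability, given $Y$, of no hit in $U_j$. Then $\E[H_j(Y)]\le1/2$. Put $R=\sum_j(1-H_j)$. Lemma \ref{lem:smooth} with $n=r\ell$ gives
\[
\sum_j\|\nabla H_j\|\le C\sqrt{\log(er\ell)}\,(1+R).
\]
Multiply all covariances between different windows by $w\in[0,1]$, and let $\psi(w)=\E[(1+R(Y^w))^{-K}]$. For coordinates $x,y$ in different windows $U_i,U_j$,
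\[
\partial_x\partial_y(1+R)^{-K}=K(K+1)(1+R)^{-K-2}\,\partial_xH_i\,\partial_yH_j .
\]
By \eqref{eq:heat}, therefore,
\[
|\psi'|\le C_K\rho^*(r\ell)\log(er\ell)\,\psi\le C_K\big(1+A_0+\rho^*(r)\log r\big)\psi .
\]
Since $\rho^*(r)\to0$, integration yields $\psi(1)\le C_Kr\psi(0)$. At $w=0$ the $H_j$ are independent, so Hoeffding's inequality gives $\psi(0)\le e^{-r/8}+(4/r)^K$. Finally, $\prod_jH_j\le e^{-R}\le C_K(1+R)^{-K}$. Thus $q(2r^2\ell)\le C_Kr^{1-K}$, and $K$ is arbitrary.
\end{proof}

From here on, $I_{t,s}=\1(\tau(t)>s)$.

\begin{lemm}\label{lem:tree}
Let $k\ge2$, let $0\le s_1,\dots,s_k<L$, and put $I_i=I_{t_i,s_i}$. Define
\[
\omega_L(t)=\1(|t|\le2L)+\log(eL)\rho^*(|t|/2).
\]
Then, with the sum taken over spanning trees of $\{1,\dots,k\}$,
\[
|\cum(I_1,\dots,I_k)|\le C_k\big(\min_i\E[I_i]\big)^{1/4}\sum_{F}\prod_{\{i,j\}\in F}\omega_L(t_i-t_j).
\]
\end{lemm}

\begin{proof}
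Join $i$ and $j$ when $|t_i-t_j|\le2L$, and call the $r$ connected components clusters. For a cluster $a$ let $U_a=\bigcup_{i\in a}[t_i,t_i+L)$. For a pair $e$ of clusters, choose one index from each, $i$ and $j$, with $|t_i-t_j|$ minimal. All covariances between the two sets of times are then bounded in absolute value by $\rho_e=\rho^*(|t_i-t_j|/2)$.

Let $\mathcal K(w)$ be the joint cumulant when the indicators are computed from $Y^w+\varsigma W$. For $E\subseteq\{1,\dots,k\}$, the corresponding moment in \eqref{eq:cum} is $m_E(w)=\E[H_E(Y^w)]$, where $H_E$ is as in Lemma \ref{lem:smooth} with $n=kL$. The covariance of $Y^w$ stays positive definite on a neighbourhood of the compact set of correlation matrices, so $\mathcal K$ is smooth there. After multiplying by a smooth cutoff equal to one near that set, we may apply Theorem \ref{thm:forest}.

A disconnected forest contributes nothing. Indeed, when $w$ vanishes between its components, the indicators split into independent groups and $\mathcal K(w)=0$. The derivatives along the edges of the forest stay within this subspace.

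For any set $F'$ of pairs of clusters and any $i\in E$, we get from \eqref{eq:heat}, Lemma \ref{lem:smooth} and Jensen's inequality that
\begin{align*}
\Big|\Big(\prod_{e\in F'}\frac{\partial}{\partial w_e}\Big)m_E(w)\Big|
&\le\E\big\|\nabla^{2|F'|}H_E(Y^w)\big\|\prod_{e\in F'}\rho_e\\
&\le C_k\,\E[I_i]^{1/4}\prod_{e\in F'}\big((1+\log L)\rho_e\big).
\end{align*}
Here we used that $H_E\le H_{\{i\}}$, and that $H_{\{i\}}$ involves a single cluster, so its mean is $\E[I_i]$ for every $w$.

By \eqref{eq:cum} and the product rule, a spanning tree of the clusters contributes at most $C_k(\min_i\E[I_i])^{1/4}$ times the product of $(1+\log L)\rho_e$ over its edges. Replace each edge by its chosen pair of indices. Within each cluster, add a spanning tree whose edges satisfy $|t_i-t_j|\le2L$. This gives a spanning tree of $\{1,\dots,k\}$ whose $\omega_L$-weight is at least that product.
\end{proof}

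\begin{proof}[Proof of Theorem \ref{thm:gauss}]
We have
\[
f(\tau(t))=f(0)+\sum_{s\ge0}(f(s+1)-f(s))I_{t,s},
\]
and the series converges in every $L^k$ by Lemma \ref{lem:gausstail}. Expand $\cum_k(\M_T)$ by multilinearity, and group the terms according to the $n\ge1$ with $(n-1)\ell\le\max_is_i<n\ell$.

In group $n$, the absolute products of increments of $f$ sum to at most $(1+n)^{pk}$, and $\min_i\E[I_{t_i,s_i}]\le q((n-1)\ell)$. Apply Lemma \ref{lem:tree} with $L=n\ell$. Since $\sum_{|t|<T}\omega_L(t)\le CnD_T$, summing over $t_1,\dots,t_k<T$ one leaf at a time bounds each tree by $T(CnD_T)^{k-1}$. Thus
\begin{equation}\label{eq:groups}
|\cum_k(\M_T)|\le C_kTD_T^{k-1}\sum_{n\ge1}n^{pk+k-1}q((n-1)\ell)^{1/4},
\end{equation}
and Lemma \ref{lem:gausstail} gives \eqref{eq:cumbound}.

The $k$th cumulant of $(\M_T-\E[\M_T])/\sqrt{TD_T}$ is therefore $O((D_T/T)^{k/2-1})$, which tends to zero for $k\ge3$. The method of moments gives a normal limit along every subsequence on which the bounded variance converges. Finally, Lemma \ref{lem:censor} gives $\E|\widehat\M_T-\M_T|\le C\ell=o(\sqrt{TD_T})$.
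\end{proof}

\subsection{Exceedance Times of Gaussian Processes}

Put $\Sigma_u=\sum_{t<T}Z_{t+u}$, so that $\Var\Sigma_u=G_T$. For $u\ge0$ we have
\begin{equation}\label{eq:shift}
\Var(\Sigma_u-\Sigma_0)\le4G_u,\qquad G_u\le2u\sum_{t<u}\rho^*(t).
\end{equation}
Let $H_n(Y)=\E[I_{0,n}\mid Y]$. This is a function of $Y_0,\dots,Y_n$ which decreases in each coordinate.

\begin{proof}[Proof of Theorem \ref{thm:levels}(i)]
Here $\ell$ is fixed, so $D_T=o(T)$, and $TD_T\asymp G_T\to\infty$ by \eqref{eq:nocancel} and \eqref{eq:shift}. By Theorem \ref{thm:gauss} for $f(s)=s/\ell$, it remains to show $\sigma_T^2\ge cG_T$.

Let $a_{n,s}=-\E[\partial_sH_n(Y)]\ge0$. Then $a_{0,0}=\varphi(b_0)>0$, and $\sum_{n,s}a_{n,s}<\infty$ by Lemmas \ref{lem:smooth} and \ref{lem:gausstail}. Differentiating the Cameron--Martin formula at $\theta=0$ gives
\[
-\Cov(\M_T,\Sigma_0)=\sum_{n\ge0}\sum_{s\le n}a_{n,s}\Cov(\Sigma_s,\Sigma_0).
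\]
Each ratio $\Cov(\Sigma_s,\Sigma_0)/G_T$ lies in $[-1,1]$, and tends to $1$ by \eqref{eq:shift}. So $|\Cov(\M_T,\Sigma_0)|\ge cG_T$ for large $T$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels}(ii)]
A superscript $\circ$ refers to independent standard normal observations, which also form an admissible process.

\emph{Step 1: the time scale, and necessity.}
Put $\ell=\lceil A/\pi\rceil$, so $\log\ell\asymp b^2$. By \eqref{eq:balance} and Theorem \ref{thm:berman}, $q(\ell)\le e^{-1}+o(1)$. Hence $\ell$ is a time scale for both processes when $T$ is large. Lemma \ref{lem:gausstail} and the bound $\PP(\tau(0)\ge n)\ge1-n\pi$ give $\EE\asymp\ell$.

If $T\le C\ell$ along a subsequence, then Theorem \ref{thm:berman} gives $\PP(\max_{t<T}Z_t\le b)\ge c$ along it. On this event $\widehat\EE$ is deterministic, so \eqref{eq:clt} fails. From now on $\ell=o(T)$, and thus $D_T=o(T)$.

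\emph{Step 2: the truncated variance.}
Fix an integer $J\ge1$, on which the constants in this step may depend. Put $L=J\ell$ and
\[
F_t=\frac{\min(\tau(t),L)}{\ell}=\frac1\ell\sum_{n<L}I_{t,n},\qquad\Psi=\frac1\ell\sum_{n<L}H_n .
\]
Lemma \ref{lem:smooth} gives $\|\nabla^r\Psi\|\le Cb^r$ for $r=1,2$. Let
\[
a_u=-\E[\partial_u\Psi(Y)],\qquad d(t)=\sum_{u,v<L}a_ua_v\rho(t+v-u).
\]
For $|t|\le2L$, Theorem \ref{thm:berman} gives $\Cov(F_0,F_t)=\Cov^\circ(F_0,F_t)+o(1)$ uniformly. Moreover, by \eqref{eq:cesaro},
\[
\sum_{|t|\le2L}|d(t)|\le Cb^2\sum_{t<3L}\rho^*(t)=o(\ell).
\]
For $|t|>2L$ we have $\Cov^\circ(F_0,F_t)=0$. Let $\chi(w)$ be the value of $\E[F_0F_t]$ when the covariances between $[0,L)$ and $[t,t+L)$ are multiplied by $w$. Then $\Cov(F_0,F_t)=\chi(1)-\chi(0)$. By \eqref{eq:heat},
\[
\chi'(0)=d(t),\qquad|\chi''|\le Cb^4\rho^*(|t|/2)^2 .
\]
The Taylor remainders over $2L<|t|<T$ sum to at most $Cb^2\rho^*(L)D_T=o(D_T)$. Combining the two ranges,
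\[
\Var\Big(\sum_{t<T}F_t\Big)=\Var^\circ\Big(\sum_{t<T}F_t\Big)+\Var\Big(\sum_{u<L}a_u\Sigma_u\Big)+o(TD_T).
\]
By \eqref{eq:shift} and \eqref{eq:cesaro}, the variable $\sum_ua_u(\Sigma_u-\Sigma_0)$ has variance $o(\ell^2)$, and $b^2G_T\le CTD_T$. The last variance in the display is therefore $(\sum_ua_u)^2G_T+o(TD_T)$.

To identify $\sum_ua_u$, let $g(\theta)$ be $\E[F_0]$ after all levels are raised by $\theta$. Then $g'(0)=\sum_ua_u$, and both $g$ and $g^\circ$ have second derivative $O(b^2)$. By Theorem \ref{thm:berman}, $g-g^\circ\to0$ uniformly on $[0,\infty)$. Taylor's formula on $[0,\varepsilon/b]$ gives
\[
|g'(0)-(g^\circ)'(0)|\le o(b)/\varepsilon+C\varepsilon b
\]
for every $\varepsilon>0$. Hence $\sum_ua_u=(g^\circ)'(0)+o(b)$.

\emph{Step 3: removing the truncation.}
Constants are again independent of $J$. For the function $(s-L)^+/\ell$, only the groups $n>J$ occur in \eqref{eq:groups}. So $\M_T/\ell-\sum_{t<T}F_t$ has variance at most $CTD_T/J$, for both processes.

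Next, $\ell(g^\circ)'(0)$ is the part $n<L$ of the series defining $\gamma$. By Lemma \ref{lem:smooth}, the $n$th term of that series is at most $C\sqrt{\log(e(n+1))}\,q^\circ(n)^{1/4}$. Lemma \ref{lem:gausstail} then gives $\gamma\le Cb\ell$ and $|\gamma-\ell(g^\circ)'(0)|\le Cb\ell/J$. Letting $T\to\infty$ and then $J\to\infty$, and using \eqref{eq:cumbound} with $k=2$, we obtain
\begin{equation}\label{eq:expansion}
\sigma_T^2=(\sigma_T^\circ)^2+\gamma^2G_T+o(\ell^2TD_T).
\end{equation}

\emph{Step 4: non-degeneracy.}
For $\ell\le n<2\ell$ we have $\PP^\circ(\tau(0)>n)\ge(1-\pi)^{2\ell}\ge c$, and $\sum_{s\le n}\pi_s\ge1$. Since $\varphi(b_s)\ge b\pi_s$, this gives $\gamma\ge cb\ell$.

Let $X=\sum_{u<T+2\ell}\1(Z_u>b)$, so $\Var^\circ X\le CT/\ell$. For $0\le s\le n$,
\[
-\Cov^\circ\big(I_{t,n},\1(Z_{t+s}>b)\big)=\PP^\circ(\tau(0)>n)\,\frac{\pi_s(1-\pi)}{1-\pi_s},
\]
and the covariance is zero for all other $s$. Keeping only $\ell\le n<2\ell$ gives $-\Cov^\circ(\M_T,X)\ge cT\ell$. By Cauchy--Schwarz, $(\sigma_T^\circ)^2\ge cT\ell^3$. With \eqref{eq:nocancel} we conclude that
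\[
(\sigma_T^\circ)^2+\gamma^2G_T\ge c\ell^2(T\ell+b^2G_T)\ge c\ell^2TD_T .
\]
Now \eqref{eq:expansion} gives \eqref{eq:twoterm}, and Theorem \ref{thm:gauss} for $f(s)=s/\ell$ gives \eqref{eq:clt}.

For constant levels, $\gamma=\varphi(b)/\pi^2\sim b/\pi$. Theorem \ref{thm:berman} and Lemma \ref{lem:gausstail} give $\EE\sim1/\pi$, and Theorem \ref{thm:mixing}(ii) gives $(\sigma_T^\circ)^2\sim2T/\pi^3$. This proves \eqref{eq:relative}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem \ref{thm:levels} shows that (a) implies (b). As $\widehat\EE\ge0$, the left side of \eqref{eq:clt} is at least $-T\EE/\sigma_T$. A normal limit thus forces $\sigma_T=o(T\EE)$, so (b) implies (c).

Assume (c), and suppose that $\rho(T)\log T\ge c$ along a subsequence. Write $\EE_b$ and $\widehat\EE_b$ to show the level. We will find two close levels with different return periods which the record cannot tell apart.

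We first claim that, for large $b$,
\begin{equation}\label{eq:growth}
b^2/2\le\log\EE_b\le11b^2 .
\end{equation}
The lower bound follows from $\EE_b\ge c/(1-\Phi(b))$. For the upper bound, choose $k$ with $\rho(k)\le1/10$, and let $\xi_j$ be independent standard normal variables. Slepian's inequality, applied to $Z_k,\dots,Z_{nk}$, gives
\[
\PP(\tau(0)>nk)\le\PP\Big(\xi_0+3\max_{1\le j\le n}\xi_j\le\sqrt{10}\,b\Big).
\]
If $\log n\ge10b^2$, the last event requires $\max_{1\le j\le n}\xi_j\le\sqrt{\log n}$ or $\xi_0\le-2\sqrt{\log n}$, so it has probability at most $Cn^{-2}$. Thus $\EE_b\le k(e^{10b^2}+C)$, which proves \eqref{eq:growth}.

Put $x=\sqrt{\log T}/30$. By \eqref{eq:growth}, $\log\EE_{5x}-\log\EE_x\ge x^2$ and $\EE_{5x}\le T^{1/3}$ for large $T$. Divide $[x,5x]$ into $\lfloor x^2\rfloor$ equal intervals. One of them, $[b-\delta,b]$, satisfies
\[
\EE_b\ge e\,\EE_{b-\delta},\qquad\delta\le5/x .
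\]
Statement (c) applies to both sequences of levels, $b$ and $b-\delta$.

Let $r_T=\sum_{t<T}\rho(t)$. Monotonicity of $\rho$ gives $\Cov(Z_t,\Sigma_0)\ge r_T\ge T\rho(T)$ for $0\le t<T$, and $G_T\le2Tr_T$. Hence $h_t=\delta\Cov(Z_t,\Sigma_0)/r_T$ satisfies $h_t\ge\delta$ throughout the record. By the Cameron--Martin formula, the density of the law of $Z+h$ with respect to that of $Z$ has second moment
\[
\exp(\delta^2G_T/r_T^2)\le\exp(2\delta^2/\rho(T)),
\]
which is bounded along the subsequence. By Cauchy--Schwarz, events of vanishing probability for $Z$ also have vanishing probability for $Z+h$. So $\widehat\EE_b(Z+h)/\EE_b\to1$ in probability along the subsequence.

On the other hand, the estimator is non-increasing in every observation, so
\[
\widehat\EE_b(Z+h)\le\widehat\EE_{b-\delta}(Z)=(1+o_\PP(1))\,\EE_{b-\delta}\le(1+o_\PP(1))\,\EE_b/e .
\]
This contradiction proves (a).
\end{proof}

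\begin{thebibliography}{99}

\bibitem{AS} M. Abadi and B. Saussol, Hitting and returning to rare events for all alpha-mixing processes, \emph{Stochastic Process. Appl.} 121 (2011), 314--323.

\bibitem{AR} A. Abdesselam and V. Rivasseau, Trees, forests and jungles: a botanical garden for cluster expansions, in \emph{Constructive Physics}, Lecture Notes in Physics 446, Springer, 1995; arXiv:hep-th/9409094.

\bibitem{AHT} N. H. Anderson, P. Hall and D. M. Titterington, Edgeworth expansions in very-high-dimensional problems, \emph{J. Statist. Plann. Inference} 70 (1998), 1--18.

\bibitem{BB} B. Berghaus and A. B\"ucher, Weak convergence of a pseudo maximum likelihood estimator for the extremal index, \emph{Ann. Statist.} 46 (2018), 2307--2335.

\bibitem{Berman} S. M. Berman, Limit theorems for the maximum term in stationary sequences, \emph{Ann. Math. Statist.} 35 (1964), 502--516.

\bibitem{Bolt} E. Bolthausen, The Berry--Esseen theorem for functionals of discrete Markov chains, \emph{Z. Wahrsch. Verw. Gebiete} 54 (1980), 59--73.

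\bibitem{Bradley} R. C. Bradley, \emph{Introduction to Strong Mixing Conditions}, Vol. 1, Kendrick Press, 2007.

\bibitem{BM} P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, \emph{J. Multivariate Anal.} 13 (1983), 425--441.

\bibitem{BK} D. C. Brydges and T. Kennedy, Mayer expansions and the Hamilton--Jacobi equation, \emph{J. Statist. Phys.} 48 (1987), 19--49.

\bibitem{Denker} M. Denker, Uniform integrability and the central limit theorem for strongly mixing processes, in \emph{Dependence in Probability and Statistics}, Birkh\"auser, 1986.

\bibitem{DM} R. L. Dobrushin and P. Major, Non-central limit theorems for non-linear functionals of Gaussian fields, \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27--52.

\bibitem{DMR} P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.

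\bibitem{FK} X. Fang and Y. Koike, High-dimensional central limit theorems by Stein's method, \emph{Ann. Appl. Probab.} 31 (2021); arXiv:2001.10917.

\bibitem{Feray} V. F\'eray, Weighted dependency graphs, \emph{Electron. J. Probab.} 23 (2018).

\bibitem{FS} C. A. T. Ferro and J. Segers, Inference for clusters of extreme values, \emph{J. R. Stat. Soc. Ser. B} 65 (2003), 545--556.

\bibitem{GW} P. W. Glynn and W. Whitt, Necessary conditions in limit theorems for cumulative processes, \emph{Stochastic Process. Appl.} 98 (2002), 199--209.

\bibitem{IL} I. A. Ibragimov and Yu. V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, 1971.

\bibitem{KS} R. Kulik and P. Soulier, The tail empirical process for long memory stochastic volatility sequences, \emph{Stochastic Process. Appl.} 121 (2011), 109--134.

\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en, \emph{Extremes and Related Properties of Random Sequences and Processes}, Springer, 1983.

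\bibitem{Maker} P. T. Maker, The ergodic theorem for a sequence of functions, \emph{Duke Math. J.} 6 (1940), 27--30.

\bibitem{MM} M. McAuley and S. Muirhead, Limit theorems for the number of sign and level-set clusters of the Gaussian free field, arXiv:2501.14707 (2025).

\bibitem{MY} Y. Mittal and D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, \emph{Stochastic Process. Appl.} 3 (1975), 1--18.

\bibitem{NR} G. F. Newell and M. Rosenblatt, Zero crossing probabilities for Gaussian stationary processes, \emph{Ann. Math. Statist.} 33 (1962), 1306--1313.

\bibitem{Robert} C. Y. Robert, Asymptotic distributions for the intervals estimators of the extremal index and the cluster-size probabilities, \emph{J. Statist. Plann. Inference} 139 (2009), 3288--3309.

\bibitem{Sande} \AA. H. Sande, Ergodic estimation and model assessment for dynamic exceedance times, arXiv:2406.11347 (2024).

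\bibitem{SOS} I. Scheffel, M. Oesting and G. Stupfler, Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series, arXiv:2506.20789 (2025).

\end{thebibliography}

\end{document}
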